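# Fictitious Play with Last-Seen Moves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A finite extensive form game with perfect recall is repeated, and at each date only the play is observed. Each player records the last move seen at every information set of his rivals, and takes the time average of his records as his conjecture. We show that in every two-person zero-sum game, if the players choose exact best responses with any fixed degree of inertia between 0 and 1, their conjectures almost surely approach the set of Nash equilibria. Thus Robinson's theorem needs neither observable strategies nor experimentation. Without inertia the result is false. With logit responses whose noise vanishes at a suitable polynomial rate, more is true. In a two-person game, a player secures his maxmin payoff against any opponent. In a two-person zero-sum game, the frequencies of the true strategies approach self-confirming equilibria with Nash outcomes. In an $n$-person game with a common initial record, the frequencies of plays approach coarse correlated equilibrium outcomes; and if interests are identical and payoffs generic, the outcome itself converges and is self-confirming.

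**Key Words:** extensive form games with perfect recall, fictitious play, last-seen moves, zero-sum games, self-confirming and Nash equilibria.

**JEL Classification:** C72, D83.

## 1 Introduction

Take a finite extensive form game with perfect recall, and let it be played over and over. Each player knows the tree, the chance probabilities and his own payoffs. After each date he sees the play, from the root to the terminal node, and nothing else. He keeps a *record*, which shows at every information set of his rivals the move last seen there, or an initial guess if the set has never been visited. The record is a profile of pure strategies. Let him treat it as if it were the profile just used, and engage in fictitious play: his conjecture is the average of all his past records, and he responds to it myopically.

In Theorem 1 we show that this process solves every two-person zero-sum game. Whatever the information structure, the initial guesses and the resolution of ties, the conjectures approach the optimal strategies with probability 1. The responses are exact best responses. What is required is some inertia, however slight, so that a player sometimes acts on a conjecture that is a few dates old. Example 1 shows that inertia cannot be dropped.

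The record comes from Dubey and Haimanko (2000). They proved that, with perfect information, best responses to the current record lead to a Nash outcome, provided that payoffs are generic or that deviations obey a rationality constraint. Their message was that players can reach Nash outcomes by watching plays alone. Their induction on subgames is not available under imperfect information, where equilibrium also calls for mixed strategies. The classical way to learn mixed strategies is given by the theorem of Robinson (1951), but it assumes that whole strategies are revealed. If only plays are revealed, the players' own choices determine which information sets are sampled, and some may never be sampled at all. We find that averaging the record overcomes both difficulties.

Next let the responses be smoothed by logit noise of size $t^{-\gamma}$ at date $t$, where $0<\gamma<1/2$. The noise fades so fast that mistakes of any given size occur only finitely often. In a two-person game a player then earns, on average and against any opponent, what his conjecture promises him. If the game is zero-sum and both players follow the rule, the conjectures are optimal up to $O(t^{-\gamma})$, and the frequencies of the true strategies approach self-confirming equilibria with Nash outcomes (Theorem 2). With $n$ players who share an initial record, the same rule leads to coarse correlated equilibrium outcomes in every game. For generic identical interests, the outcome at date $t$ converges to a self-confirming one, which is Nash if $n=2$ (Theorem 3).

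It may help to set these results beside earlier ones. Fudenberg and Kreps (1995) study learning from plays in general games, but their results concern which profiles can be stable. Fudenberg and He (2026) obtain Nash equilibrium in steady states from the experiments of patient players. The global convergence theorems of Xu (2016) assume perfect information. Those of Castiglione and Arslan (2025), for other variants of fictitious play, assume identical interests. The convergent extensive form fictitious play of Heinrich, Lanctot and Silver (2015) works with whole strategies. Finally, there are bandit algorithms which solve zero-sum games from much less feedback than we assume (Kozuno et al. (2021), Bai et al. (2022), Fiegel et al. (2023)). They weight observations by inverse probabilities and explore enough to have no regret. Our players do neither, and their regret need not vanish (Example 2). We know of no earlier theorem in which myopic responses to observed plays, without experimentation, converge in all two-person zero-sum games with perfect recall.

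## 2 Equilibria and Their Outcomes

The game has a finite tree with terminal nodes $Z$, players $N=\{1,\dots,n\}$, and payoffs $u^i:Z\to[-1,1]$. Chance moves independently at its nodes, and each of its moves has positive probability. There is *perfect recall*: all nodes of an information set of $i$ are preceded by the same sequence of information sets and moves of $i$.

A pure strategy of $i$ picks a move at each of his information sets. Let $S^i$ be the set of these, and put $S=\prod_iS^i$ and $S^{-i}=\prod_{j\ne i}S^j$. We identify a pure strategy with the unit mass on it. A strategy of $i$ *allows* a node $\alpha$ if it picks all the moves of $i$ on the path to $\alpha$. It allows an information set of $i$ if it allows one node of that set, and hence all of them.

For a distribution $x$ over the strategies of one or several players, $x[\alpha]$ denotes the probability that all these players allow $\alpha$. Let $c[\alpha]$ be the corresponding probability for chance, and put $c_0=\min_zc[z]>0$. A profile of mixed strategies is identified with its product distribution. The *outcome* of a distribution $x$ on $S$, and its payoffs, are
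$$\Pi(x)(z)=c[z]\,x[z],\qquad u^i(x)=\sum_z\Pi(x)(z)\,u^i(z).$$

A *conjecture* of $i$ is a distribution $y^{-i}$ on $S^{-i}$. The *loss* of $a\in S^i$ against it is $\max_{a'}u^i(a',y^{-i})-u^i(a,y^{-i})$. A mixed profile $x$, together with one conjecture for each player, is a *self-confirming equilibrium* (SCE) if, for every $i$,

(i) $x^i$ is a best response to $y^{-i}$; and

(ii) $\Pi(x^i,y^{-i})=\Pi(x)$.

This is the version with unitary, possibly correlated, conjectures (Fudenberg and Levine (1993)). If $y^{-i}=x^{-i}$ for all $i$, we have a *Nash equilibrium* (NE). A distribution $y$ on $S$, with marginals $y^{-i}$, is a *coarse correlated equilibrium* if $u^i(y)\ge u^i(a,y^{-i})$ for all $i$ and $a\in S^i$.

The following fact is known, and its proof is short.

**Lemma 1** *Let $n=2$. In any SCE the pair of conjectures $(y^1,y^2)$ is an NE, with the same outcome as $x$.*

**Proof.** If $\Pi(x)(z)>0$, then (ii) gives $y^1[z]=x^1[z]$ and $y^2[z]=x^2[z]$. So $\Pi(y^1,y^2)$ agrees with $\Pi(x)$ on the support of the latter, and therefore everywhere. Hence $y^i$ earns as much against $y^{-i}$ as the best response $x^i$ does. ∎

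A record is pieced together from different strategies, so we need to know what such piecing does to payoffs. Let $A^i\subset S^i$ be non-empty. A move at an information set $h$ of $i$ is *used* by $A^i$ if some member of $A^i$ allows $h$ and picks that move. A *splice* of $A^i$ is a pure strategy that picks a used move at every information set of $i$ which it allows.

**Lemma 2** *(a) A node allowed by a splice of $A^i$ is allowed by some member of $A^i$.*

*(b) A strategy that picks a used move wherever one exists is a splice.*

*(c) Against any conjecture, the loss of a splice is at most the sum of the losses of the members of $A^i$.*

**Proof.** For (a), consider the last move of $i$ on the path to the node. It is used by some member of $A^i$, and by perfect recall that member allows the node. If $i$ has no move on the path, any member will do.

For (b), let the strategy allow $h$. By induction on the number of earlier moves of $i$, his last move before $h$, if any, is used. So a member of $A^i$ allows $h$, a used move exists at $h$, and the strategy picks one.

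For (c) we use realization weights, as in von Stengel (1996). Let $a$ be a splice and $k=|A^i|$. Give each move of $i$ a weight: the number of members of $A^i$ that allow its information set and pick it, minus 1 if $a$ does so. The weights are non-negative. At each information set they add up to the weight of the preceding move of $i$, or to $k-1$ if there is none. Let $\xi$ pick moves independently in proportion to the weights, and arbitrarily where they all vanish. Multiplying along paths gives
$$(k-1)\,\xi[z]=\sum_{a'\in A^i}a'[z]-a[z]\qquad\text{for all }z.$$
So the sum of the losses of the members, minus the loss of $a$, is $k-1$ times the expected loss of $\xi$. This is non-negative. ∎

## 3 The Process of Records

Start with an arbitrary record $r(0)\in S$. At date $t\ge1$ player $i$ has a mixed strategy $x^i(t)$, determined by the past $\mathcal F_{t-1}$. (Any randomization used to break ties at date $t$ is counted as part of $\mathcal F_{t-1}$.) The true strategies $s^i(t)$ are drawn independently from the $x^i(t)$, chance makes fresh moves, and a play results. At an information set $h$ of player $i$, the new record is
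$$r^i(t)(h)=\begin{cases}s^i(t)(h)&\text{if the play at date }t\text{ visits }h,\\ r^i(t-1)(h)&\text{otherwise.}\end{cases}$$
Put
$$y(t)=\frac1t\sum_{k=0}^{t-1}r(k).$$
The conjecture of $i$ at date $t$ is the marginal $y^{-i}(t)$. When $n=2$ each player consults only the record of the other, so no agreement on $r(0)$ is involved. When $n\ge3$ we are assuming that the initial record is common.

We consider two ways of responding. Player $i$ *best responds with inertia* $\lambda\in(0,1)$ if $x^i(0)$ is arbitrary and
$$x^i(t)=\lambda\,x^i(t-1)+(1-\lambda)\,b^i(t),\tag{1}$$
where $b^i(t)$ is any pure best response to $y^{-i}(t)$. One may think of a player whose information arrives with a random geometric lag. One may also think of an agent drawn from a large population, of which a fraction $1-\lambda$ revises at each date.

Player $i$ *responds smoothly* with exponent $\gamma\in(0,1/2)$ if
$$x^i(t)(a)\ \text{ is proportional to }\ \exp\big(t^\gamma u^i(a,y^{-i}(t))\big).\tag{2}$$
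This is the logit rule of Fudenberg and Levine (1995) with vanishing noise, as in Benaïm and Faure (2013), applied to records.

For $a\in S^i$ we shall write
$$U_t(a)=t\,u^i(a,y^{-i}(t)),\qquad W^i(t)=\max_{a\in S^i}U_t(a),\qquad D_t(a)=W^i(t)-U_t(a).$$
Thus $D_t(a)$ is $t$ times the loss of $a$. From one date to the next, $U_t$ and $W^i$ change by at most 1, and $D_t$ by at most 2.

Neither rule involves experimentation, in the following sense. For $0<\varepsilon\le2$, the conditional probability that $s^i(t)$ has loss above $\varepsilon$ is at most $\lambda^{\varepsilon t/2}$ under (1), and at most $|S^i|e^{-\varepsilon t^\gamma}$ under (2). By the Borel–Cantelli lemma, such strategies are almost surely chosen only finitely often.

The next lemma collects standard properties of exponential weights. Put $\eta_t=t^{\gamma-1}$, so that (2) makes $x^i(t)(a)$ proportional to $e^{\eta_tU_t(a)}$.

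**Lemma 3** *If $i$ responds smoothly then, for every sequence of records and every $a\in S^i$,*
$$e^{-4\eta_t}\le x^i(t+1)(a)/x^i(t)(a)\le e^{4\eta_t},\tag{3}$$
$$x^i(t+1)(a)-x^i(t)(a)=\eta_t\,x^i(t)(a)\big[u^i(a,r^{-i}(t))-u^i(x^i(t),r^{-i}(t))\big]+O(1/t),\tag{4}$$
$$\sum_{t=1}^Tu^i(x^i(t),r^{-i}(t))=W^i(T)+O(T^{1-\gamma}).\tag{5}$$
*Moreover, (5) remains true with $r^{-i}(t-1)$ in place of $r^{-i}(t)$.*

**Proof.** We have $|\eta_{t+1}U_{t+1}(a)-\eta_tU_t(a)|\le\eta_{t+1}+t(\eta_t-\eta_{t+1})\le2\eta_t$, which gives (3).

For (4), first replace $U_t$ by $U_{t+1}$ while keeping $\eta_t$. Taylor's formula gives the displayed term, with error $O(\eta_t^2)=O(1/t)$. Replacing $\eta_t$ by $\eta_{t+1}$ then raises the probabilities to a power $\beta=1-O(1/t)$ and renormalizes them. This changes them by $O(1/t)$, since $p^\beta\log p$ is bounded for $0<p\le1$ and $1/2\le\beta\le1$.

For (5), let $m=|S^i|$ and $F(\eta,U)=\eta^{-1}\log\big(m^{-1}\sum_ae^{\eta U(a)}\big)$. This is within $\eta^{-1}\log m$ of $\max U$. By Jensen's inequality and Hoeffding's lemma,
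$$0\le F(\eta_t,U_{t+1})-F(\eta_t,U_t)-u^i(x^i(t),r^{-i}(t))\le\eta_t/2.$$
Also $F$ is non-decreasing in $\eta$, while $F+\eta^{-1}\log m$ is non-increasing. So passing from $\eta_t$ to $\eta_{t+1}$ changes $F$ by at most $(\eta_{t+1}^{-1}-\eta_t^{-1})\log m$. Summing over $t$ gives (5), because $\sum_{t\le T}\eta_t=O(T^\gamma)$. The last assertion follows from (3). ∎

## 4 Convergence in Zero-Sum Games

In this section $n=2$. When the game is zero-sum, let $v$ be its value to player 1, and put
$$G(t)=W^1(t)+W^2(t).$$
Since $W^1(t)\ge tv$ and $W^2(t)\ge-tv$, we have $G(t)\ge0$. For the same reason each $y^i(t)$, viewed as a strategy of $i$, guarantees him his value to within $G(t)/t$.

**Theorem 1** *In a two-person zero-sum game with perfect recall, let both players best respond with inertia $\lambda\in(0,1)$. Then $G(t)/t\to0$ with probability 1. Hence every limit point of the conjectures $(y^1(t),y^2(t))$ is an NE.*

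The proof follows Robinson's induction on the sets of strategies in use. The new difficulty is that a record need not be a best response, nor even a strategy that anyone has chosen. We first isolate a condition under which this does no harm.

Let $A=A^1\times A^2\subset S$ be a non-empty rectangle. Let $H(A)$ consist of the information sets that some profile in $A$ visits with positive probability. Call a record *clean* for $A$ if, at each information set in $H(A)$, it shows a move used by the relevant $A^i$.

**Lemma 4** *Let the game be zero-sum, and let $r(k)$ be clean for $A$ whenever $p\le k<q$. Then*
$$G(q)-G(p)\le\sum_{a\in A^1}D_q(a)+\sum_{a\in A^2}D_q(a).$$

**Proof.** Outside $H(A)$, alter $r^i(k)$ so that it picks a used move wherever one exists. By Lemma 2(b) the result is a splice $\rho^i(k)$ of $A^i$. By Lemma 2(a), a pair of splices visits only information sets in $H(A)$, where nothing was altered. Therefore
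$$u^1(\rho^1(k),r^2(l))=u^1(\rho^1(k),\rho^2(l))\qquad\text{for }p\le k,l<q.$$
For any $a\in S^1$ we have $W^1(q)-W^1(p)\le U_q(a)-U_p(a)+D_q(a)$. Take $a=\rho^1(k)$, apply Lemma 2(c), and average over $k$. This gives
$$W^1(q)-W^1(p)\le\frac1{q-p}\sum_{k,l=p}^{q-1}u^1(\rho^1(k),\rho^2(l))+\sum_{a\in A^1}D_q(a).$$
The same inequality holds for player 2, with $u^2=-u^1$. When the two are added, the double sums cancel. ∎

**Proof of Theorem 1.** Let $E_A(p,T)$ be the event that $b(t)\in A$ for $p\le t<p+T$. Let $f_A(T)$ be the least constant such that, for all $p\ge1$, almost surely
$$\mathbb E\big[(G(p+T)-G(p))^+\,1_{E_A(p,T)}\mid\mathcal F_{p-1}\big]\le f_A(T).$$
We claim that $f_A(T)/T\to0$ for every non-empty rectangle $A$. Assume this for all the non-empty proper subrectangles $A'$ of $A$, of which there are none if $A$ is a point.

Fix $\varepsilon>0$. Choose $L$, at least as large as the number of information sets, so that
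$$\sum_{A'}f_{A'}(L)\le\varepsilon L\qquad\text{and}\qquad2\sum_{k>L}\lambda^k\le\varepsilon.$$
Fix $p$ and $T$, write $E=E_A(p,T)$, and condition throughout on $\mathcal F_{p-1}$. Cut the dates $p,\dots,p+T-1$ into blocks of length $L$ and a shorter remainder. Call a block *full* if, for $i=1,2$, every member of $A^i$ occurs in it as some $b^i(t)$. Call it *covering* if it is not the first block and its plays visit all of $H(A)$. We need three estimates.

First, on $E$ the best responses in a block that is not full lie in some $A'$. Let $X$ be the sum of the positive parts of the increments of $G$, taken over all blocks whose best responses lie in some $A'$. By the choice of $L$, we have $\mathbb EX\le\varepsilon T$.

Second, let $B$ be the event that $E$ holds and yet $s(t)\notin A$ at some date $t$ with $p+L\le t<p+T$. If $b(p),\dots,b(t)$ lie in $A$, then by (1) $x^i(t)$ gives weight at most $\lambda^{t-p+1}$ to the complement of $A^i$. Hence $\mathbb P(B)\le\varepsilon$.

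Third, throughout the block that follows a full block, every member of $A^i$ has weight at least $(1-\lambda)\lambda^{2L}$ in $x^i(t)$. Assign distinct dates of this block to the members of $H(A)$. Each is visited at its date with conditional probability at least $\theta=c_0(1-\lambda)^2\lambda^{4L}$. So, given the past, a block that follows a full one is covering with probability at least $\theta^L$. Let $M$ be the number of full blocks before the first covering block, or the number of all full blocks if none is covering. If $M>k$, then each of the first $k$ full blocks is followed by a block that is not covering. Thus $\mathbb P(M>k)\le(1-\theta^L)^k$, and $\mathbb EM\le\theta^{-L}$.

Now suppose that $E$ holds and $B$ does not. After the first covering block, every information set in $H(A)$ was last visited under a profile in $A$. So the record is clean for $A$ from then until date $p+T-1$. If there are later full blocks, let $q$ be the date just after the last of them. Every member of $A^i$ was a best response within the $L$ dates before $q$, and so has $D_q\le2L$. By Lemma 4, $G$ rises by at most $2L(|A^1|+|A^2|)$ between the end of the first covering block and $q$.

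The other dates belong to the $M$ full blocks just counted, the first covering block, the remainder, or blocks that are not full. Since $G$ changes by at most 2 per date, on $E\setminus B$ we obtain
$$(G(p+T)-G(p))^+\le X+2L\,(M+2+|A^1|+|A^2|).$$
On $B$ the left side is at most $2T$. Consequently
$$f_A(T)\le3\varepsilon T+2L\,(\theta^{-L}+2+|A^1|+|A^2|),$$
and the claim follows.

Finally take $A=S$, for which $E$ always holds. Given $\varepsilon$, choose $T$ with $f_S(T)\le\varepsilon T$. The increments of $G$ over successive stretches of $T$ dates are bounded, and have conditional means at most $\varepsilon T$. The strong law for martingales gives $\limsup G(t)/t\le\varepsilon$ almost surely. ∎

Inertia was used to make the players meet in every combination of the strategies that they currently favor. Without it they can miss some combinations forever. The following example builds on the miscoordination noted by Fudenberg and Kreps (1993).

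**Example 1** The players simultaneously name heads or tails. If they agree, the game ends with zero payoffs. If they disagree, they simultaneously decide whether to make a claim. A claim by the player who named heads transfers $1/2$ to him from his opponent. A claim by the player who named tails transfers $1/\sqrt2$ to him. The value is 0. Naming tails and claiming is optimal, and heads loses against it. So the only NE outcome is that both name tails.

Let the initial record show heads for both players, and no claims. Put $\lambda=0$ in (1). If the recorded frequency of heads is $p$ and no claim is on record, then heads promises $(1-p)/2$ and tails promises $p/\sqrt2$. As $p$ is rational, there is never a tie. By induction, both players name heads when $p<\sqrt2-1$, both name tails otherwise, and the second stage is never reached. So $p\to\sqrt2-1$ and $G(t)/t\to2-\sqrt2>0$. ∎

Theorem 1 is about what the players come to believe. With smooth responses we can also describe what they earn and what they do. Let $\bar u^i(T)$ be the average realized payoff of $i$ over the first $T$ dates. Let $\bar s^i(T)$ be the empirical distribution of his true strategies $s^i(1),\dots,s^i(T)$.

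**Theorem 2** *In a two-person game with perfect recall, let player 1 respond smoothly with exponent $\gamma\in(0,1/2)$.*

*(a) Whatever rule player 2 follows, with probability 1*
$$\bar u^1(T)=\max_au^1(a,y^2(T))+O(T^{-\gamma}).$$
*In particular, player 1 earns at least his mixed maxmin payoff, up to $O(T^{-\gamma})$.*

*(b) Suppose that the game is zero-sum and that player 2 also responds smoothly with exponent $\gamma$. Then, with probability 1, $G(T)/T$ and $\bar u^1(T)-v$ are $O(T^{-\gamma})$. Moreover, every limit point of the frequencies $(\bar s^1(T),\bar s^2(T))$ and conjectures $(y^1(T),y^2(T))$, taken together, is an SCE, and so has an NE outcome.*

The constants in these bounds may depend on the sample path.

The reason behind the theorem is that a move seen at a rarely visited information set stays on record for a long time. Its weight in the conjecture is a waiting time, whose mean is the inverse of the probability of a visit. Neu and Bartók (2013) generate such waiting times by simulation in order to estimate inverse probabilities; here the record supplies them unaided. The next lemma shows that the correction is exact along whole sequences of moves, against any opponent. Its use below is an instance of the Poisson equation method of Benveniste, Métivier and Priouret (1990).

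Fix $z\in Z$. Let player 2 make the moves $m_1,\dots,m_k$, at the information sets $h_1,\dots,h_k$, on the path to $z$. Let $E_j$ be the event that chance and player 1 jointly allow some node of $h_j$, and let $q_j(x)$ be its probability when player 1 uses $x$. By perfect recall $E_1\supset\dots\supset E_k$. Each $q_j$ is a linear form in $x$ with non-negative coefficients, and $q_j(x)\ge c[z]x[z]$.

Let $\ell(r)$ be the last index $j$ with $r^2(h_j)\ne m_j$, or 0 if there is none. For completely mixed $x$, put
$$\psi_z(x,r)=\begin{cases}1/q_{\ell(r)}(x)&\text{if }\ell(r)\ge1,\\0&\text{if }\ell(r)=0.\end{cases}$$

**Lemma 5** *If $x^1(t)$ is completely mixed, then*
$$x^2(t)[z]-r^2(t-1)[z]=\mathbb E\big[\psi_z(x^1(t),r(t-1))-\psi_z(x^1(t),r(t))\mid\mathcal F_{t-1}\big].\tag{6}$$

**Proof.** By linearity we may assume that player 2 uses a pure strategy $s^2$. Let $j$ be the first index with $s^2(h_j)\ne m_j$, or $k+1$ if there is none. The set $h_l$ is visited exactly when $l\le j$ and $E_l$ occurs. Write $\ell$ and $\ell'$ for $\ell(r(t-1))$ and $\ell(r(t))$.

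If $\ell\ge j$, then $\ell'=\ell$, and neither $s^2$ nor the old record allows $z$. Both sides of (6) vanish.

Suppose that $\ell<j$. If $j\le k$ and $E_j$ occurs, then $\ell'=j$. If $\ell\ge1$ and $E_\ell$ fails, then $\ell'=\ell$. In every other case $\ell'=0$. The first case contributes $q_j/q_j=1$ to the expected new value of $\psi_z$, and the second contributes $1/q_\ell-1$. So the right side of (6) equals $1_{\{\ell\ge1\}}-1_{\{j\le k\}}$, which is $s^2[z]-r^2(t-1)[z]$. ∎

**Proof of Theorem 2.** (a) Put
$$\Psi(x,r)=\sum_zu^1(z)\,c[z]\,x[z]\,\psi_z(x,r).$$
Each ratio $c[z]x[z]/q_j(x)$ lies in $[0,1]$. By (3), it changes by at most $8\eta_t$ when $x$ passes from $x^1(t)$ to $x^1(t+1)$. So $\Psi$ is bounded, and $\Psi(x^1(t+1),r)-\Psi(x^1(t),r)=O(\eta_t)$. By (6),
$$u^1(x(t))-u^1(x^1(t),r^2(t-1))=\mathbb E\big[\Psi(x^1(t),r(t-1))-\Psi(x^1(t),r(t))\mid\mathcal F_{t-1}\big].$$
Sum over $t\le T$. The terms inside the expectations telescope to $O(1+\sum_{t\le T}\eta_t)=O(T^\gamma)$. Removing the expectations, and replacing $u^1(x(t))$ by the realized payoff, introduces a martingale with bounded increments. By Azuma's inequality and the Borel–Cantelli lemma, this martingale is almost surely $O(\sqrt{T\log T})$. Both errors are $O(T^{1-\gamma})$, and (a) follows from the last assertion of Lemma 3.

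(b) Apply (a) to both players and add. The realized payoffs cancel, so $G(T)=O(T^{1-\gamma})$. Since $Tv\le W^1(T)\le Tv+G(T)$, the bound on $\bar u^1(T)-v$ follows as well.

Every matrix game has optimal strategies $\xi^1,\xi^2$ such that the support $A^i$ of $\xi^i$ is exactly the set of pure best responses to $\xi^{-i}$ (Bohnenblust, Karlin and Shapley (1950)). Since these strategies guarantee the value,
$$\sum_{i=1,2}\ \sum_{a\in A^i}\xi^i(a)D_t(a)\le G(t)=O(1/\eta_t).$$
Also $x^i(t)(a)\ge e^{-\eta_tD_t(a)}/|S^i|$. Thus, almost surely, $x^i(t)(a)$ is bounded away from zero for every $a\in A^i$.

Let $z$ be allowed by a member of $A^1$. Then $\psi_z(x^1(t),\cdot)$ is almost surely bounded in $t$, and by (3) it changes by $O(\eta_t)$ per date. Sum (6) over $t\le T$. The telescoping part is $o(T)$. So is the martingale part: stop it just before the first date at which $x^1(t)[z]<1/K$, apply the strong law, and let $K\to\infty$. Another use of the strong law replaces $x^2(t)$ by $s^2(t)$, and we get
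$$\bar s^2(T)[z]-y^2(T)[z]\to0.$$
The same holds with the players interchanged.

Now let $(x^1,x^2,y^1,y^2)$ be a limit point of the frequencies and conjectures. We have shown that $y^1$ and $y^2$ are optimal, and that
$$\Pi(\zeta,x^{-i})=\Pi(\zeta,y^{-i})\quad\text{for every strategy }\zeta\text{ of }i\text{ supported on }A^i.\tag{7}$$
Being optimal, $y^{-i}$ is a best response to $\xi^i$. By (7) with $\zeta=\xi^i$, so is $x^{-i}$. Hence, for both players, $x^i$ and $y^i$ are supported on $A^i$. Applying (7) again,
$$\Pi(x^1,x^2)=\Pi(x^1,y^2)=\Pi(y^1,y^2)=\Pi(y^1,x^2).$$
This gives condition (ii) of an SCE. It also shows that $x^i$ earns as much against $y^{-i}$ as $y^i$ does, which gives condition (i). ∎

One cannot replace "SCE" by "NE" in Theorem 2(b).

**Example 2** Player 1 may stay out, for a payoff of 0, or enter. If he enters, player 2 either fights or yields, and player 1 gets $-1/4$ or $1$ respectively. The game is zero-sum. Let the initial record be (out, fight), and let both players respond smoothly.

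As long as player 1 has not entered, he enters at date $t$ with probability at most $e^{-t^\gamma/4}$. So with positive probability he never enters. In that event player 2 is always indifferent, and his true frequencies tend to $(1/2,1/2)$. Entry would have earned $3/8$ per date against them, so the regret of player 1 does not vanish. The conjectures are nevertheless optimal, and the outcome is Nash. ∎

## 5 Convergence with Many Players

Now let $n$ be arbitrary. Interests are *identical* if all players have the same payoff function $u$. A property holds for *generic* $u$ if it holds outside a Lebesgue null set that depends only on the tree, the information sets and the chance probabilities.

**Theorem 3** *In an $n$-person game with perfect recall, let the players share an initial record and respond smoothly with the same exponent $\gamma\in(0,1/2)$. The following hold with probability 1.*

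*(a) Every limit point of $y(T)$ is a coarse correlated equilibrium. The difference between $\Pi(y(T))$ and the empirical distribution of the first $T$ plays tends to zero.*

*(b) If interests are identical and $u$ is generic, then the outcome $\Pi(x(t))$ converges. Its limit is an SCE outcome, and an NE outcome if $n=2$.*

Lemma 5 does not apply here, since the rivals of a player, taken together, need not have perfect recall. We use instead the fact that all strategies change slowly. Call $e_t$ a *recording error* if, for some fixed $z$, it has one of the forms
$$e_t=r(t)[z]-x(t)[z]\qquad\text{or}\qquad e_t=x^i(t)(a)\big(r^{-i}(t)[z]-x^{-i}(t)[z]\big),$$
where in the second form $a\in S^i$ is fixed and allows $z$.

**Lemma 6** *Under the hypotheses of Theorem 3, every recording error almost surely satisfies $T^{-1}\sum_{t\le T}e_t\to0$ and, for every $\tau>0$,*
$$\lim_{p\to\infty}\ \sup\Big\{\Big|\sum_{t=p}^q\eta_te_t\Big|\ :\ \sum_{t=p}^q\eta_t\le\tau\Big\}=0.\tag{8}$$

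**Proof.** Fix $\delta\in(0,1)$, and choose $K$ with $(1-\delta)^K\le\delta$. We first show that, uniformly over histories,
$$\big|\mathbb E[e_t\mid\mathcal F_{t-K}]\big|\le\delta+\delta/c_0+o(1).\tag{9}$$
Put $x=x(t-K+1)$. By (3), at a cost of $o(1)$ we may assume that $x$ is used at each of the dates $t-K+1,\dots,t$.

By the theorem of Kuhn (1953), $x^i$ is equivalent to a behavior strategy, which picks moves with their conditional probabilities given that the information set is allowed. Place at each information set a pile of independent draws from this behavior strategy, a device familiar from Wilson (1996). Generate the $K$ independent plays in reverse order of time, taking the next draw from a pile at each visit. Let $s$ be the profile of top draws. For every set $J$ of players and every node $\alpha$, the probability that $s^J$ allows $\alpha$ is $x^J[\alpha]$. Moreover, $r(t)$ agrees with $s$ at every information set visited in these $K$ plays.

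Let $J$ be $N$ or $N\setminus\{i\}$, according to the form of $e_t$. Let $\alpha$ be the first node on the path to $z$ with $c[\alpha]x[\alpha]<\delta$, or $z$ itself if there is none. Each play visits the predecessor of $\alpha$ with probability at least $\delta$. So, except with probability at most $\delta$, the profiles $r(t)$ and $s$ agree along the path to $\alpha$.

If $\alpha=z$, it follows that $|\mathbb E\,r^J(t)[z]-x^J[z]|\le\delta$. Otherwise both $\mathbb E\,r^J(t)[z]$ and $x^J[z]$ lie between 0 and $x^J[\alpha]+\delta$. In that case $x[\alpha]<\delta/c_0$, and for the second form $x^i(a)\,x^{-i}[\alpha]\le x[\alpha]$. This proves (9).

The variables $e_t-\mathbb E[e_t\mid\mathcal F_{t-K}]$ split, according to $t$ modulo $K$, into $K$ bounded martingale difference sequences. Their averages tend to zero almost surely. Their sums weighted by $\eta_t$ converge almost surely, since $\sum\eta_t^2<\infty$. Combine this with (9), and let $\delta\to0$ along a sequence. ∎

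**Proof of Theorem 3.** (a) By Lemma 6, the difference between $\Pi(y(T))$ and $T^{-1}\sum_{t\le T}\Pi(x(t))$ tends to zero. By the strong law, the latter average may be replaced by the empirical distribution of plays. Next, (5) and Lemma 6 give
$$\max_au^i(a,y^{-i}(T))=\frac1T\sum_{t\le T}u^i(x(t))+o(1)=u^i(y(T))+o(1).\tag{10}$$
This proves (a).

(b) Consider the replicator field of the strategic form,
$$V^i_a(x)=x^i(a)\big(u(a,x^{-i})-u(x)\big).$$
When strategies are observed, its connection with exponential weights is well known (see Hofbauer, Sorin and Viossat (2009)). In our setting, (4) and Lemma 6 show that
$$x(t+1)-x(t)=\eta_t\big(V(x(t))+e'_t\big),$$
where each coordinate of $e'_t$ satisfies (8). Indeed, the term $x^i(t)(a)\,u(a,r^{-i}(t))$ in (4) contributes a linear combination of recording errors. The other term contributes such a combination multiplied by $x^i(t)(a)$. Summation by parts shows that this factor preserves (8), since by (3) its total variation over each window in (8) is $O(\tau)$. Lastly, $O(1/t)=o(\eta_t)$.

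We use the following result of Benaïm (1999, Proposition 4.1, Theorem 5.7 and Proposition 6.4). Let such a recursion stay in a compact invariant set of a smooth field, with $\eta_t\to0$, $\sum\eta_t=\infty$, and errors satisfying (8). Suppose that a continuous function increases strictly along non-constant orbits, and that its values at rest points form a set with empty interior. Then the set of limit points is connected and consists of rest points.

The function $u$ qualifies. Its derivative along $V$ is
$$\sum_{i,a}x^i(a)\big(u(a,x^{-i})-u(x)\big)^2,$$
which vanishes only at rest points. Each rest point is a critical point of $u$ on the relative interior of a face, so by Sard's theorem the values at rest points form a null set. To prove that $\Pi(x(t))$ converges, it therefore suffices to show that the limit points of $x(t)$ have only countably many outcomes.

Let $x$ be a limit point, and let $A^i$ be the support of $x^i$. Along a subsequence converging to $x$, a strategy $a$ belongs to $A^i$ exactly when $\eta_tD_t(a)$ stays bounded. By Lemma 2(c), $A^i$ contains all its splices. As $x$ is a rest point, every splice of $A^i$ thus earns $u(x)$ against $x^{-i}$.

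Call an information set or a move *active* if it occurs with positive probability under $x$. Let $\Theta$ be the manifold of all ways to assign positive probabilities to the active moves at the active information sets. The outcome map embeds $\Theta$ in $\mathbb R^Z$, because the probability of each move is a ratio of linear functions of the outcome. The behavior strategies of $x$ give a point of $\Theta$.

Change the behavior of $i$ at a single active information set to any one active move. By Lemma 2(b) the result is a mixture of splices of $A^i$, so the payoff remains $u(x)$. Hence $\Pi(x)$ is a critical point of the linear function $\pi\mapsto\sum_zu(z)\pi(z)$ on the embedded manifold. On any submanifold of Euclidean space, almost every linear function has only non-degenerate critical points (Guillemin and Pollack (1974), Chapter 1, §7). These are isolated, and hence countable. The game gives rise to only finitely many manifolds $\Theta$. So, for generic $u$, $\Pi(x(t))$ converges to some $\pi$.

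It remains to find conjectures that support $\pi$. Let $x$ be a limit point of $x(t)$, and $y$ a limit point of $y(T)$. By the proof of (a), $\Pi(y)=\pi=\Pi(x)$. If $\pi(z)>0$, the probabilities of the moves leading to $z$ are continuous functions of the outcome near $\pi$. So $x^j(t)[z]\to x^j[z]>0$ for all $j$. Lemma 6, summed over the strategies $a$ that allow $z$, now gives $y^{-i}[z]=x^{-i}[z]$. Thus $\Pi(x^i,y^{-i})$ agrees with $\pi$ on its support, and hence everywhere. By (10),
$$\max_au(a,y^{-i})=u(y)=u(x^i,y^{-i}).$$
So $x$, with the conjectures $y^{-i}$, is an SCE. When $n=2$, its outcome is Nash by Lemma 1. ∎

**Remark 1 (Dates versus Visits)** The customary conjecture at an information set is the frequency of moves over the visits to that set. Ours counts every date, and carries the last observation forward between visits. All information sets are thereby kept on one clock, and the conjecture is an average of complete pure strategies. This is what permits the cancellation in Lemma 4 and the telescoping in (6). We make no assertion about frequencies taken over visits. ∎

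**Remark 2 (What Is Left Open)** Theorem 1 gives no rate, and concerns conjectures only. Our conclusions about realized payoffs and true strategies are proved for smooth responses. In zero-sum games they concern averages over time, as in Robinson's theorem. We do not know whether the limit in Theorem 3(b) must be a Nash outcome when $n\ge3$. ∎
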